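# On computing the analytic center of the solution set in $\tilde O(\sqrt{\mathrm{rank}}\,L)$ primal-dual iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear program in standard form with $n$ variables, $m$ independent equations and a given strictly feasible primal-dual point. Let $r=\min(m,n-m)$. We present a long-step shrinking-neighborhood algorithm whose entire iteration sequence converges to the analytic center of the solution set. No nondegeneracy assumption and no centrality assumption on the iterates is needed. Suppose the data are integers of size $L$ and the initial complementarity products lie between $2^{-O(L)}$ and $2^{O(L)}$. Then, in exact arithmetic, the iterates are within distance $\epsilon$ of the analytic center after
$$O\big(\sqrt r\,\ln^2(2n/r)\,L+\ln\ln(1/\epsilon)\big)$$
Newton iterations. The factor multiplying $L$ is always $O(\sqrt n)$, and it is $o(\sqrt n)$ whenever $r=o(n)$.

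## 1 Introduction

When a linear program has many solutions, some applications ask for the one that lies deepest inside the solution set, namely its analytic center. Data envelopment analysis is an example (Charnes, Cooper, and Thrall [5]). There the number $m$ of equations is usually far smaller than the number $n$ of variables. This work asks how many primal-dual Newton iterations are needed to compute the analytic center, and shows that the answer depends only logarithmically on the larger dimension.

The primal-dual framework is due to Kojima, Mizuno, and Yoshise [12]. Zhang and Tapia [19] gave a sufficient condition for convergence to the analytic center, and Zhang and El-Bakry [18] obtained such convergence by modifying the predictor-corrector algorithm of Mizuno, Todd, and Ye [15]. Gonzaga and Tapia [8] then showed that no modification is necessary, and Bonnans and Gonzaga [3] extended their analysis. Luo, Sturm, and Zhang [14] combined shrinking neighborhoods with superlinear convergence, in the setting of semidefinite programming. The polynomial bounds in this line of work are at best $O(\sqrt n\,L)$.

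González-Lima, Tapia, and Potra [7] proposed the Long-Step Shrinking-Neighborhood (LSSN) algorithm, which alternates large reductions of the barrier parameter with recentering. Their Theorem 4.1 states that a subsequence of the iterates converges to the analytic center, provided the iterates satisfy a centrality assumption. Their Theorem 5.2 and Corollary 5.1 give the bound $O(n^2/\gamma+[n/\gamma+\log L]L)$ for a modified algorithm, where $\gamma$ measures centrality.

The factor $\sqrt n$ also appears in the centering methods of Atkinson and Vaidya [1] and of Jansen, Roos, Terlaky, and Vial [10]. It reflects the geometry of the central path, which can make nearly $\sqrt n$ sharp turns when $m$ is only logarithmic in $n$ (Deza, Nematollahi, and Terlaky [6]). Cutting-plane methods [16] avoid this factor, but their iteration bounds are linear in $m$. The recent method of Jiang, Kyng, and Zöcklein [11] is measured in a different way: it recenters by $\tilde O(n^2)$ randomized coordinate steps instead of Newton steps.

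If any nearly optimal point will do, more is known. Lee and Sidford [13] find one with $O(\sqrt m\log^{13}n)$ linear solves per unit of logarithmic accuracy. Van den Brand, Lee, Sidford, and Song [4] gave a primal-dual version based on leverage scores. These methods follow a differently weighted path, and their analyses give no information on the distance to the analytic center. We know of no earlier bound of order $\sqrt m$, up to logarithms, for computing that point.

In this work we keep the outer structure of the LSSN algorithm and replace its line search by a new recentering procedure. From any strictly feasible point, the resulting algorithm generates a sequence that converges, as a whole, to the analytic center. The centrality assumption of [7] becomes a conclusion. With $r=\min(m,n-m)$, distance $\epsilon$ is reached in
$$O\big(\sqrt r\,\ln^2(2n/r)\,\ln(K/\gamma)+\ln\ln(1/\epsilon)\big)$$
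iterations. Here $K$ is a condition number and $\gamma$ is the centrality of the starting point. Neither has to be known. When the normal equations are solved by direct factorization, an iteration costs at most a constant multiple of a Kojima–Mizuno–Yoshise iteration.

Several ingredients are borrowed. The leverage-score weights, their perturbed scaling and the unequal primal and dual step-lengths come from [4]. The use of a mixed norm comes from [13]. So does the device of climbing a path until some datum no longer matters, which is used there to exchange cost vectors. The local analysis follows [9, 14, 17].

Two things are new. First, an arbitrary positive vector can be added to the leverage-score weights without increasing the step count, and this lets the method leave the central path and return to it. Second, an energy estimate (Lemma 4.3) holds the overhead to $\ln^2(2n/r)$. All the estimates are proved below.

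Section 2 fixes the notation and Section 3 describes the algorithm. Convergence is proved in Section 4 and the complexity bound in Section 5. Section 6 contains concluding remarks.

## 2 Preliminaries and Notation

The problem is
$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$
with $A\in\mathbf R^{m\times n}$ and $1\le m<n$. A point $w=(x,y,z)$ is feasible if $Ax=b$, $A^Ty+z=c$ and $(x,z)\ge0$. The feasible points with $(x,z)>0$ form the set $\mathcal F^+$, and those with $x^Tz=0$ form the solution set $\mathcal S$. We assume throughout:

**(A1)** $A$ has rank $m$.

**(A2)** A point $w^0\in\mathcal F^+$ is given.

Products, quotients, powers and absolute values of vectors are taken componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. For $w\in\mathcal F^+$ we write
$$v=xz,\qquad \pi(w,\mu)=\|v/\mu-e\|.$$
The set $\mathcal F_{\gamma'}$ consists of the $w\in\mathcal F^+$ with $\min_iv_i\ge\gamma'\,x^Tz/n$. We put
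$$\mu_0=(x^0)^Tz^0/n,\qquad \gamma=\min_i x^0_iz^0_i/\mu_0\in(0,1],\qquad r=\min(m,n-m).$$

Under (A1) and (A2) the set $\mathcal S$ is nonempty and bounded. There is a partition $(B,N)$ of the indices such that $x_N=0$ and $z_B=0$ on $\mathcal S$, while $x_B>0$ and $z_N>0$ in its relative interior (see [7, Section 2]). The analytic center $w^*$ maximizes $\sum_B\ln x_i+\sum_N\ln z_i$ over $\mathcal S$. Its optimality conditions are
$$\sum_{B}\frac{f_i}{x_i^*}=0\quad(f\in\ker A,\ f_N=0),\qquad \sum_{N}\frac{f_i}{z_i^*}=0\quad(f\in\operatorname{range}A^T,\ f_B=0).\tag{1}$$
We measure the error by $E(w)=\|x-x^*\|+\|z-z^*\|$. This also controls $y$, since $y-y^*=(AA^T)^{-1}A(z^*-z)$.

The *Newton direction* at $w\in\mathcal F^+$ for a target $t>0$ solves
$$A\Delta x=0,\qquad A^T\Delta y+\Delta z=0,\qquad z\Delta x+x\Delta z=t-v.$$
With $\xi=\Delta x/x$ and $u=\Delta z/z$ we have
$$\xi+u=t/v-e,\qquad \sum_i v_i\xi_iu_i=0,\qquad (x+\Delta x)(z+\Delta z)=t+v\xi u.\tag{2}$$
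An *iteration* is the computation of one Newton direction. Arithmetic, including real powers, is exact.

Finally, fix a number $K\ge\max(n,\mu_0)$ with the following two properties.

**(K1)** $1/K\le x_i^*+z_i^*\le K$ for all $i$.

**(K2)** For each $h\in\ker A$ there is $h'\in\ker A$ with $h'_N=h_N$ and $\|h'\|\le K\|h_N\|$. For each $h\in\operatorname{range}A^T$ there is $h'\in\operatorname{range}A^T$ with $h'_B=h_B$ and $\|h'\|\le K\|h_B\|$.

Every sufficiently large $K$ qualifies, because a linear map has a linear right inverse on its image. Note that $K\ge2$. The number $K$ is used only in the analysis.

## 3 Algorithm

The design of the algorithm rests on a quantitative form of the Zhang–Tapia condition [19]. Estimates of the type in part (i) go back to Güler and Ye [9].

**Lemma 3.1** *Let $w\in\mathcal F^+$ and $\pi(w,\mu)\le\beta\le1/4$.*

*(i) We have $x_i\ge K^{-3}$ on $B$ and $z_i\ge K^{-3}$ on $N$. There are $h^x\in\ker A$ and $h^z\in\operatorname{range}A^T$ with*
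$$h^x_N=-x_N,\qquad h^z_B=-z_B,\qquad \|h^x\|+\|h^z\|\le K^4\mu .$$

*(ii) If $\mu\le K^{-6}$, then $\mu/K\le E(w)\le K^{10}(\mu+\beta)$.*

**Proof.** Since $(x-x^*)^T(z-z^*)=0$, we have $x^Tz^*+z^Tx^*=x^Tz$. Also $\frac34\mu\le v_i\le\frac54\mu$. By (K1),
$$\|x_N\|_1+\|z_B\|_1\le\tfrac54K^2\mu.$$
For $i\in B$ this gives $x_i=v_i/z_i\ge\frac35K^{-2}\ge K^{-3}$, and the case $i\in N$ is the same. Applying (K2) to $x^*-x$ and $z^*-z$ completes (i).

The lower bound in (ii) follows from $\frac34n\mu\le x^Tz^*+z^Tx^*\le K\sqrt n\,E(w)$.

For the upper bound put $f=x-x^*+h^x$, so that $f\in\ker A$ and $f_N=0$. By (1),
$$\sum_B x_i/x_i^*=|B|-\sum_Bh^x_i/x^*_i\le n+\sqrt nK^5\mu\le n+1 .$$
Hence $K^{-4}\le x_ix_i^*\le K^4$ on $B$.

Next, $f^Tz=f^T(z-z^*)+f^Tz^*=0$. With $\lambda=v/\mu-e$ this reads $\sum_Bf_i(1+\lambda_i)/x_i=0$. Subtracting it from (1) and using $x-x^*=f-h^x$ gives
$$\sum_B\frac{f_i^2}{x_ix_i^*}=\sum_B\frac{f_i(h^x_i+\lambda_ix_i^*)}{x_ix_i^*}.$$
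The Cauchy–Schwarz inequality yields $\|f\|\le K^4(K^4\mu+K\beta)$. Therefore $\|x-x^*\|\le2K^8(\mu+\beta)$. The same argument with $z-z^*+h^z$ bounds $\|z-z^*\|$, and $4K^8\le K^{10}$. $\square$

It therefore suffices to drive $\mu$ and $\beta$ to zero. The difficulty is to return to the central path after a large reduction of $\mu$. We first describe how this is done when $m\le n/2$. Set
$$\kappa=\frac mn,\qquad\theta=\frac1{8\ln(2n/m)},\qquad\rho=\frac\theta{1000},\qquad\bar\delta=\frac{\theta\rho}{1600\sqrt m},\qquad\Gamma=\frac n{\rho^3}.$$
Then $\theta<0.1$ and $\rho<10^{-4}$.

For $d>0$ and $D=\operatorname{diag}(d)$, let $\ell(d)$ be the diagonal of the orthogonal projector
$$P(d)=D^{1/2}A^T(ADA^T)^{-1}AD^{1/2}.$$
The entries of $\ell(d)$ are the *leverage scores*.

A *state* is a triple $(w,\nu,g)$ with $w\in\mathcal F^+$, a scalar $\nu>0$ and a vector $g>0$. Its target is
$$t=g+\nu\,(\ell(d)+\kappa e),\qquad d=x^{1-\theta}z^{-1-\theta}.\tag{3}$$
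A *leverage step* with parameter $\delta$ computes the Newton direction for $t$, leaves $g$ unchanged, and sets
$$x^+=x+\frac{\Delta x}{8(1-\theta)},\qquad (y^+,z^+)=(y,z)+\frac{(\Delta y,\Delta z)}{8(1+\theta)},\qquad\nu^+=(1+\delta)\nu.\tag{4}$$

Taking $g=0$ in (3) gives the weights of [4]. For small $\nu$ the target is essentially $g$, while for large $\nu$ it hardly depends on $g$. The part of the target that moves with $\nu$ has total mass $2m\nu$, whatever $g$ may be. So we raise $\nu$, exchange $g$, and lower $\nu$ again.

**Algorithm 3.1 (Detour)** *The input is a point $w\in\mathcal F^+$, with products $v^{\rm in}$, and a vector $v^{\rm out}>0$ of desired products.*

(0) Let $v_{\min}$ and $v_{\max}$ be the smallest and largest of all the entries of $v^{\rm in}$ and $v^{\rm out}$. Set
$$g=v^{\rm in},\qquad\nu=v_{\min}/\Gamma,\qquad J=\left\lceil\frac{\ln(\Gamma^2v_{\max}/v_{\min})}{\ln(1+\bar\delta)}\right\rceil .$$

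(1) *Ascend:* Take $J$ leverage steps with $1+\delta=1+\bar\delta$.

(2) *Exchange:* Set $g=v^{\rm out}$.

(3) *Descend:* Take $J$ leverage steps with $1+\delta=(1+\bar\delta)^{-1}$. Return $w$.

If $m>n/2$ we interchange the primal and the dual. Let the rows of $\bar A$ be a basis of $\ker A$. Then $(z,x)$ is a primal-dual pair for a standard-form problem with the matrix $\bar A$, which has $r$ rows. The products and the Newton directions are unchanged, and we run Algorithm 3.1 on that problem. Its leverage scores at $d$ are $e-\ell(1/d)$, so $\bar A$ is never formed.

**Algorithm 3.2 (LSSN Algorithm with Detours)** *Start from $w^0$ and $\mu_0$, with $\sigma_0=1/n$. For $k=0,1,2,\dots$ perform the following pass.*

(1) *Update the parameters:* Set $\mu_{k+1}=\sigma_k\mu_k$, $\sigma_{k+1}=\sigma_k^{3/2}$ and $\beta_{k+1}=\sigma_{k+1}^2$.

(2) *Try a long step:* Let $w$ be the result of the full Newton step from $w^k$ for the target $\mu_{k+1}e$. If $w\in\mathcal F^+$ and $\pi(w,\mu_{k+1})\le1/4$, go to (4).

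(3) *Take a detour:* Discard that point. Let $w$ be the output of Algorithm 3.1 applied to $w^k$ with $v^{\rm out}=\mu_{k+1}e$.

(4) *Enter the smaller neighborhood:* While $\pi(w,\mu_{k+1})>\beta_{k+1}$, replace $w$ by the result of the full Newton step for the target $\mu_{k+1}e$.

(5) Set $w^{k+1}=w$.

The *iteration sequence* lists the current point after every iteration, including those inside detours. A discarded step counts as an iteration and leaves the current point unchanged.

A leverage step needs the vector $\ell(d)$ in addition to a Newton direction. We have $\ell_i(d)=d_i\,\partial\ln\det(ADA^T)/\partial d_i$. The Baur–Strassen theorem [2] says that all first partial derivatives of a rational function can be computed with a constant multiple of the operations of any straight-line program for that function. Hence $\ell(d)$ costs at most a constant multiple of forming and factorizing $ADA^T$, whether $A$ is dense or sparse.

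## 4 Convergence Properties

We first show that a detour arrives where it should. Then we show that only finitely many detours occur. Up to and including the proof of Proposition 4.1 we may assume $m\le n/2$.

For a given $d>0$ write $P=P(d)$ and $\ell=\ell(d)$. Let $H$ be the matrix with entries $P_{ij}^2$, and let $\Lambda=\operatorname{diag}(\ell)-H$. The first lemma collects standard facts about these matrices (compare [4, 13]).

**Lemma 4.1**

*(i) $0\le\ell\le e$, $e^T\ell=m$ and $He=\ell$. Both $H$ and $\Lambda$ are positive semidefinite, so both are bounded above by $\operatorname{diag}(\ell)$.*

*(ii) $|(Hf)_i|\le\ell_i(f^THf)^{1/2}$ for all $f$. If $Pf=f$, then $f_i^2\le\ell_i\|f\|^2$.*

*(iii) If $\|f\|_\infty\le1/3$, then $|\ell(d(e+f))-\ell-\Lambda f|\le3\|f\|_\infty H|f|$.*

**Proof.** Write $P=UU^T$, where $U$ has $m$ orthonormal columns and rows $U_i^T$. Put $G=U^T\operatorname{diag}(f)U$.

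The first three claims in (i) hold because $P$ is an orthogonal projector of rank $m$. Moreover $f^THf=\operatorname{tr}G^2\ge0$ and $f^T\Lambda f=\frac12\sum_{i,j}H_{ij}(f_i-f_j)^2\ge0$. Part (ii) is the Cauchy–Schwarz inequality for $H$ and for $P$, since $H_{ii}=\ell_i^2$.

For (iii), we have $\ell_i(d(e+f))=(1+f_i)U_i^T(I+G)^{-1}U_i$ and $\|G\|\le1/3$. Use the identities
$$(I+G)^{-1}=I-G+G(I+G)^{-1}G,\qquad U_i^TGU_i=(Hf)_i .$$
They give
$$\ell_i(d(e+f))-\ell_i-(\Lambda f)_i=-f_i(Hf)_i+(1+f_i)\,U_i^TG(I+G)^{-1}GU_i .$$
The last quadratic form lies between $0$ and $\frac32\|GU_i\|^2\le\frac32(Hf^2)_i$. Since $1+f_i\le\frac43$, the claim follows. $\square$

To a state we attach
$$q=t/v-e,\qquad\omega=v/\nu,\qquad\Omega=\operatorname{diag}(\omega),\qquad p=(\ell+\kappa e)/\omega .$$
Let $\langle f,f'\rangle=\sum_i\omega_if_if_i'$, with associated norm $\|\cdot\|_\omega$, and define
$$\|f\|_*^2=\|f\|_\infty^2+\frac{256}\theta\|f\|_\omega^2 .$$
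This norm is monotone in $|f|$ and satisfies $\|ff'\|_*\le\|f\|_\infty\|f'\|_*$. The state is *admissible* if $\|q\|_*\le\rho$.

In an admissible state $\ell+\kappa e\le t/\nu=\omega(e+q)$. Consequently
$$\ell+\kappa e\le(1+\theta/2)\,\omega\le1.05\,\omega,\qquad\omega_i\ge m/(2n).\tag{5}$$
By (2), the Newton direction for $t$ satisfies
$$\xi+u=q,\qquad\langle\xi,u\rangle=0,\qquad\|\xi\|_\omega^2+\|u\|_\omega^2=\|q\|_\omega^2.\tag{6}$$

Many of the weights $\omega_i$ may be very small. The next lemma shows that $\|\cdot\|_\omega$ nevertheless controls every component of the dual step.

**Lemma 4.2** *In an admissible state, $\|u\|_\infty\le1.1\|u\|_\omega$.*

**Proof.** The vector $d^{1/2}\Delta z$ lies in the range of $P$, and $d_i\Delta z_i^2=v_i^{1-\theta}u_i^2$. Lemma 4.1(ii) gives
$$\omega_i^{1-\theta}u_i^2\le\ell_i\sum_j\omega_j^{1-\theta}u_j^2.$$
By (5), $\omega_j^{-\theta}\le(2n/m)^\theta=\exp(1/8)$ and $\ell_i\le\ell_i^{1-\theta}\le1.05\,\omega_i^{1-\theta}$. Hence $u_i^2\le1.05\exp(1/8)\|u\|_\omega^2\le1.21\|u\|_\omega^2$. $\square$

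We now study the linearization of a leverage step. Define
$$R_x=\frac1{1-\theta}I-\Omega^{-1}\Lambda,\qquad R_z=\frac1{1+\theta}I+\Omega^{-1}\Lambda,\qquad s=R_x\xi+R_zu .$$
Lemma 4.4 will show that the new residual is $\tilde q=q-s/8+\delta p$ up to second-order terms. The next lemma is the main estimate. A single energy $\mathcal D$ pays both for the change of $\nu$ and for the growth of the maximum norm.

**Lemma 4.3** *If the state is admissible and $|\delta|\le\bar\delta$, then $\|\tilde q\|_*\le(1-\theta/256)\rho$.*

**Proof.** The operators $R_x$ and $R_z$ are self-adjoint for $\langle\cdot,\cdot\rangle$. By (5) and Lemma 4.1(i), their spectra lie in $[\theta/2,1.12]$ and $[1/1.1,\,2.05]$, respectively. Put
$$\mathcal D_x=\langle\xi,R_x\xi\rangle,\qquad\mathcal D_z=\langle u,R_zu\rangle,\qquad\mathcal D=\mathcal D_x+\mathcal D_z .$$
Let $S=H+\kappa I$ and $\|f\|_S^2=f^TSf$. By (5),
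$$\mathcal D_x=\sum_i\Big(\frac{\omega_i}{1-\theta}-\ell_i-\kappa\Big)\xi_i^2+\|\xi\|_S^2\ge\frac\theta2\|\xi\|_\omega^2+\|\xi\|_S^2 .$$
Also $\|u\|_\omega^2\le1.1\mathcal D_z$ and $\|u\|_S^2\le1.05\|u\|_\omega^2\le1.16\mathcal D_z$. Together with (6) and Lemma 4.2, these inequalities give
$$\mathcal D\ge\frac\theta2\|q\|_\omega^2,\qquad\|\xi\pm u\|_S\le1.5\sqrt{\mathcal D},\qquad\|u\|_\infty\le1.16\sqrt{\mathcal D}.\tag{7}$$

*The weighted norm.* Since $R_x+R_z$ is a multiple of the identity, (6) gives
$$\langle q,s\rangle=\mathcal D+\langle u,(R_x+R_z)\xi\rangle=\mathcal D .$$
The spectral bounds give $\|s\|_\omega\le\sqrt{1.12\mathcal D_x}+\sqrt{2.05\mathcal D_z}\le2\sqrt{\mathcal D}$.

Next, $\Omega p=Se$ and $e^TSe=2m$. By (5) and (7),
$$\|p\|_\infty\le1.05,\qquad\|p\|_\omega^2\le2.1m,\qquad|\langle q,p\rangle|=|q^TSe|\le1.5\sqrt{2m\mathcal D}.$$
It follows that
$$\begin{aligned}\|\tilde q\|_\omega^2&\le\|q\|_\omega^2-\frac{\mathcal D}4+3|\delta|\sqrt{2m\mathcal D}+\frac{\mathcal D}8+4.2m\delta^2\\&\le\|q\|_\omega^2-\frac{\mathcal D}{16}+77m\delta^2,\end{aligned}\tag{8}$$
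where we used $3|\delta|\sqrt{2m\mathcal D}\le\mathcal D/16+72m\delta^2$.

*The maximum norm.* Put
$$\lambda_i=\frac1{1-\theta}-\frac{\ell_i}{\omega_i}\in[\theta/2,1.12],\qquad\lambda_i'=\frac1{1+\theta}+\frac{\ell_i}{\omega_i}\in[0,2.05].$$
Then
$$s_i=\lambda_iq_i+(\lambda_i'-\lambda_i)u_i+\frac{(H(\xi-u))_i}{\omega_i}.$$
By Lemma 4.1(ii), (5) and (7),
$$|s_i-\lambda_iq_i|\le(2.05\cdot1.16+1.05\cdot1.5)\sqrt{\mathcal D}\le4\sqrt{\mathcal D}.$$
Hence
$$\|\tilde q\|_\infty\le\Big(1-\frac\theta{16}\Big)\|q\|_\infty+\frac{\sqrt{\mathcal D}}2+1.05|\delta| .$$
By convexity, $((1-\tau)X+Y)^2\le(1-\tau)X^2+Y^2/\tau$ for $0<\tau<1$. Taking $\tau=\theta/16$ gives
$$\|\tilde q\|_\infty^2\le\Big(1-\frac\theta{16}\Big)\|q\|_\infty^2+\frac{8\mathcal D}\theta+\frac{36\delta^2}\theta.\tag{9}$$

*Combining the two.* Add (9) to $256/\theta$ times (8). The net energy term is $-8\mathcal D/\theta$, which is at most $-4\|q\|_\omega^2$ by (7). Therefore
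$$\|\tilde q\|_*^2\le\Big(1-\frac\theta{64}\Big)\|q\|_*^2+\frac{20000\,m\delta^2}\theta\le\Big(1-\frac\theta{128}\Big)\rho^2 .$$
Taking square roots proves the lemma. $\square$

It remains to control the terms omitted by the linearization.

**Lemma 4.4** *A leverage step with $|\delta|\le\bar\delta$ from an admissible state produces a strictly feasible point. The new residual, measured in the norm of the new state, is at most $\rho-\rho^2$.*

**Proof.** Put $\xi'=\xi/(8(1-\theta))$, $u'=u/(8(1+\theta))$ and $a=|\xi'|+|u'|$. By (6) and Lemma 4.2,
$$\|u\|_\infty\le1.1\sqrt\theta\,\rho/16\le0.05\rho .$$
So the vector $|\xi|+|u|$ has maximum norm at most $1.1\rho$ and $\omega$-norm at most $\sqrt2\|q\|_\omega$. Its $*$-norm is thus at most $1.8\rho$. Since $a\le(|\xi|+|u|)/7$, we obtain
$$\|a\|_\infty\le\|a\|_*\le\rho/3 .$$
Hence $x^+=x(e+\xi')$ and $z^+=z(e+u')$ are positive, and $v^+\ge(1-\rho/3)v$. The linear equations are preserved by (4).

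Write $d^+=d(e+f)$, so that $1+f_i=(1+\xi_i')^{1-\theta}(1+u_i')^{-1-\theta}$. The second partial derivatives of this expression in $(\xi_i',u_i')$ have modulus less than $4$ when $|\xi_i'|,|u_i'|\le10^{-4}$. By Taylor's theorem,
$$f=(\xi-u)/8+f',\qquad|f'|\le2a^2,\qquad|f|\le1.2a .$$
In particular $\|f\|_*\le0.4\rho$ and $\|f'\|_*\le2\rho^2/9$.

By (5) and Lemma 4.1(i), $\Omega^{-1}H$ and $\Omega^{-1}\Lambda$ have operator norms at most $1.05$ and $2.1$. This holds for $\|\cdot\|_\infty$ and for $\|\cdot\|_\omega$, and hence for $\|\cdot\|_*$. Let $\ell^+=\ell(d^+)$. Lemma 4.1(iii) gives $\ell^+-\ell=\Lambda f+\ell'$ with
$$\|\Omega^{-1}\ell'\|_*\le0.51\rho^2,\qquad\|\Omega^{-1}(\ell^+-\ell)\|_*\le\rho .$$

Let $t^+$ be the new target and $\hat q=(t^+-v^+)/v$. From (3) and (4),
$$\hat q=q+\delta p+(1+\delta)\Omega^{-1}(\ell^+-\ell)-\xi'-u'-\xi'u' .$$
Since $s/8=\xi'+u'-\Omega^{-1}\Lambda(\xi-u)/8$, this becomes
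$$\hat q-\tilde q=\Omega^{-1}\Lambda f'+\Omega^{-1}\ell'+\delta\,\Omega^{-1}(\ell^+-\ell)-\xi'u' .$$
The four terms have $*$-norms at most $0.47\rho^2$, $0.51\rho^2$, $0.01\rho^2$ and $0.12\rho^2$. Their sum is less than $2\rho^2$. As $\theta/256\ge3.9\rho$, Lemma 4.3 gives $\|\hat q\|_*\le(1-1.9\rho)\rho$.

Finally, the new residual and the new weights satisfy
$$q^+=\hat q\,\frac v{v^+},\qquad\omega^+(q^+)^2=\omega\hat q^2\,\frac v{(1+\delta)v^+}.$$
Since $1+\delta\ge1-\rho/3$, the new norm of $q^+$ is at most
$$\frac{\|\hat q\|_*}{1-\rho/3}\le(1-\rho)\rho.\qquad\square$$

We can now follow a complete detour.

**Proposition 4.1** *For every $w\in\mathcal F^+$ and every $v^{\rm out}>0$, all iterates of Algorithm 3.1 are strictly feasible. The products $v$ of its output satisfy $\|v/v^{\rm out}-e\|\le10^{-3}$.*

*Suppose also that, for some $\gamma'\in(0,1/2]$, the smallest entry of each of $v^{\rm in}$ and $v^{\rm out}$ is at least $\gamma'$ times the mean of that vector. Then all iterates lie in $\mathcal F_{2\gamma'/3}$.*

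**Proof.** Initially $q=p$ and $\omega_i\ge\Gamma$. Since $\ell_i+\kappa\le2$ and $2m\le n$, we have $\|q\|_\infty\le2\rho^3$ and $\|q\|_\omega^2\le4m/\Gamma\le2\rho^3$. Thus
$$\|q\|_*^2\le4\rho^6+0.512\rho^2\le\rho^2 ,$$
and the initial state is admissible. By Lemma 4.4 so is every state of the ascent. The ascent ends with $\|q\|_*\le\rho-\rho^2$ and $\nu\ge\Gamma v_{\max}$.

The exchange leaves $\omega$ unchanged and adds $q'=(v^{\rm out}-v^{\rm in})/v$ to $q$. We have $|q_i'|\le1/(\Gamma\omega_i)$, and $\omega_i\ge1/(2n)$ by (5). Hence $\|q'\|_\infty\le2\rho^3$ and $\|q'\|_\omega^2\le2\rho^6$, which gives $\|q'\|_*\le\rho^2$. The state remains admissible, and by Lemma 4.4 so is every state of the descent.

At the end $\nu=v_{\min}/\Gamma$ and $v\ge t/2\ge v^{\rm out}/2$. So $\omega_i\ge\Gamma/2\ge1$. It follows that $\|q\|\le\|q\|_\omega\le\rho$ and $\|p\|\le4m/\Gamma\le\rho$. Since $v^{\rm out}/v-e=q-p$, we get
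$$\|v/v^{\rm out}-e\|\le\frac{2\rho}{1-2\rho}\le10^{-3}.$$

For the last claim, the mean of $t$ is the mean of $g$ plus $2\nu\kappa$, while $\min_it_i\ge\min_ig_i+\nu\kappa$. So $\min_it_i$ is at least $\gamma'$ times the mean of $t$. Passing from $t$ to $v=t/(e+q)$ loses at most the factor $(1-\rho)/(1+\rho)\ge2/3$. $\square$

The next lemma treats the ordinary Newton steps. Part (i) is classical. Part (ii) is an explicit version of an estimate of Ye, Güler, Tapia, and Zhang [17].

**Lemma 4.5** *Let $w\in\mathcal F^+$ and $\pi(w,\mu)\le\beta\le1/4$.*

*(i) The full Newton step for $\mu e$ gives $w^+\in\mathcal F^+$ with $\pi(w^+,\mu)\le\beta^2$.*

*(ii) Let $0<\sigma<1$ and $\eta=6K^7\mu/\sigma+4\beta$. If $\eta\le1/4$, the full Newton step for $\sigma\mu e$ gives $w^+\in\mathcal F^+$ with $\pi(w^+,\sigma\mu)\le\eta$.*

**Proof.** (i) By (2), the vectors $\sqrt{v/\mu}\,\xi$ and $\sqrt{v/\mu}\,u$ are orthogonal, and their squared norms sum to at most $\frac43\beta^2$. Hence $\|\xi\|_\infty,\|u\|_\infty\le\frac43\beta<1$, and $\pi(w^+,\mu)=\|v\xi u\|/\mu\le\frac23\beta^2$.

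(ii) Take $h^x$ and $h^z$ from Lemma 3.1(i). Let $\phi_i=h^x_i/x_i$ on $B$ and $\phi_i=h_i^z/z_i$ on $N$. Then
$$\|\phi\|\le K^7\mu,\qquad h^x/x+h^z/z=\phi-e .$$
Put $\hat\xi=\xi-(1-\sigma)h^x/x$ and $\hat u=u-(1-\sigma)h^z/z$. These vectors satisfy
$$\sum_iv_i\hat\xi_i\hat u_i=0,\qquad\hat\xi+\hat u=\sigma(\mu/v-e)-(1-\sigma)\phi .$$
Since $\max_iv_i/\min_iv_i\le5/3$, it follows that
$$\big(\|\hat\xi\|^2+\|\hat u\|^2\big)^{1/2}\le1.3\,\big(\tfrac43\sigma\beta+K^7\mu\big).$$
Let $\zeta_i=\xi_i$ on $B$ and $\zeta_i=u_i$ on $N$. Then
$$\|\zeta\|\le3K^7\mu+2\sigma\beta=\sigma\eta/2\le1/8 .$$
For each $i$, the other one of the numbers $\xi_i,u_i$ equals $\sigma\mu/v_i-1-\zeta_i$. Its modulus is at most $9/8$. Therefore
$$\pi(w^+,\sigma\mu)=\frac{\|v\xi u\|}{\sigma\mu}\le\frac54\cdot\frac98\cdot\frac\eta2\le\eta .$$
In particular every product $x_i^+z_i^+$ is positive. One of its factors is positive because $1+\zeta_i>0$, so both are. $\square$

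We are ready for the convergence theorem.

**Theorem 4.1** *Assume (A1) and (A2), and let $k_*$ be the first index with $\sigma_{k_*}\le K^{-52}$. Then Algorithm 3.2 is well defined and has the following properties.*

*(i) Every point of the iteration sequence lies in $\mathcal F_{\gamma/3}$.*

*(ii) A pass with $k\ge k_*$ takes no detour and has at most three iterations. Every point it produces satisfies $E(w)\le\sigma_k^{1/2}$.*

*(iii) The entire iteration sequence converges to the analytic center. Moreover $E(w^{k+1})\le C\,E(w^k)^{3/2}$ for $k\ge k_*$, with $C$ independent of $k$.*

**Proof.** By Proposition 4.1, step (4) is always entered with $\pi(w,\mu_{k+1})\le1/4$. By Lemma 4.5(i) it terminates. So the algorithm is well defined, and $\pi(w^k,\mu_k)\le\sigma_k^2\le1/4$ for $k\ge1$.

A point with $\pi(w,\mu)\le1/4$ lies in $\mathcal F_{3/5}$, and $w^0\in\mathcal F_\gamma$. Proposition 4.1 therefore applies to every detour with $\gamma'=\gamma/2$. This proves (i).

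By induction,
$$\mu_k=n^2\mu_0\sigma_k^2\le K^3\sigma_k^2.\tag{10}$$
Since $\sigma_0\ge1/K$, we have $k_*\ge1$. Let $k\ge k_*$, and apply Lemma 4.5(ii) at $w^k$ with $\sigma=\sigma_k$ and $\beta=\sigma_k^2$. Then
$$\eta\le6K^{10}\sigma_k+4\sigma_k^2\le K^{13}\sigma_k\le\sigma_k^{3/4}\le1/4 .$$
So the long step is accepted. Two further Newton steps bring the proximity down to $\sigma_k^3=\beta_{k+1}$.

Every point of this pass has $\pi(w,\mu_{k+1})\le\sigma_k^{3/4}$, and $\mu_{k+1}\le\sigma_k^{3/4}\le K^{-6}$. Lemma 3.1(ii) gives $E(w)\le2K^{10}\sigma_k^{3/4}\le\sigma_k^{1/2}$. This proves (ii), and with it the convergence of the entire sequence.

Finally, (10) and Lemma 3.1(ii) show that $E(w^k)/\sigma_k^2$ lies between two positive constants for $k\ge k_*$. Since $\sigma_{k+1}=\sigma_k^{3/2}$, the rate in (iii) follows. $\square$

## 5 Complexity Bound

In this section we count iterations. All constants hidden in $O(\cdot)$ are absolute, and we write
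$$T=\sqrt r\,\ln^2(2n/r).$$
Maximizing over $n/r$ shows that $T\le4\sqrt n$. Also $T/\sqrt n\to0$ as $r/n\to0$.

We begin with the cost of one detour. For a reduction of $\mu$ by a constant factor, starting near the central path, the bound below is $O(T\ln n)$. The corresponding recentering bound in [7, Lemma 5.6] is linear in $n$.

**Proposition 5.1** *From any strictly feasible point and for any $v^{\rm out}>0$, Algorithm 3.1 reaches a strictly feasible point with $\|v/v^{\rm out}-e\|\le10^{-3}$ in $O\big(T\ln(n\,v_{\max}/v_{\min})\big)$ iterations.*

**Proof.** The accuracy was established in Proposition 4.1. The algorithm takes $2J$ iterations, and we have $1/\ln(1+\bar\delta)=O(T)$ and $\ln\Gamma=O(\ln n)$. $\square$

The numbers $\ln(1/\sigma_k)$ grow geometrically, so the bounds for all the detours form a geometric series. This leads to the main result, which bounds the distance to the analytic center itself.

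**Theorem 5.1** *Assume (A1) and (A2), and let $0<\epsilon\le1/4$. After*
$$O\big(\sqrt r\,\ln^2(2n/r)\,\ln(K/\gamma)+\ln\ln(1/\epsilon)\big)$$
*iterations of Algorithm 3.2, every further point of the iteration sequence satisfies*
$$\|x-x^*\|+\|z-z^*\|\le\epsilon .$$

**Proof.** By Lemma 4.5(i), step (4) of pass $k$ takes $O(\ln(1/\sigma_k))$ iterations.

A detour in pass $0$ has $v_{\max}/v_{\min}\le n^2/\gamma$. A detour in pass $k\ge1$ has $v_{\max}/v_{\min}\le2/\sigma_k$, and $n\le1/\sigma_k$. By Proposition 5.1, the passes with $k<k_*$ take
$$O\Big(T\ln(n/\gamma)+T\sum_{k<k_*}\ln(1/\sigma_k)\Big)$$
iterations in total.

The minimality of $k_*$ gives $\sigma_{k_*}\ge K^{-78}$. Hence
$$\sum_{k<k_*}\ln(1/\sigma_k)\le2\ln(1/\sigma_{k_*})\le156\ln K .$$
Since $K\ge n$, these passes take $O(T\ln(K/\gamma))$ iterations.

By Theorem 4.1(ii), pass $k_*+j$ has at most three iterations, and its points satisfy
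$$E(w)\le\sigma_{k_*+j}^{1/2}\le2^{-(3/2)^j}.$$
This is at most $\epsilon$ as soon as $(3/2)^j\ge\log_2(1/\epsilon)$. $\square$

For integer data, $K$ is controlled by subdeterminants.

**Corollary 5.1** *Assume (A1) and (A2), and let $A,b,c$ be integral. Let $M$ be the largest absolute value of a subdeterminant of $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$. Let $L$ satisfy $2nM\le2^L$; a constant multiple of the bit length of the data will do. Suppose $\mu_0\le2^{2L}$ and $\gamma\ge2^{-2L}$.*

*Then, for $0<\epsilon\le1/4$, the iterates of Algorithm 3.2 satisfy $E(w)\le\epsilon$ after*
$$O\big(\sqrt r\,\ln^2(2n/r)\,L+\ln\ln(1/\epsilon)\big)$$
*iterations.*

**Proof.** It suffices to show that $K=\max(2nM,\mu_0)$ satisfies (K1) and (K2).

The primal solution set is the convex hull of the basic optimal solutions. By Cramer's rule their nonzero entries lie in $[1/M,M]$, so $x_i^*\le M$. For $i\in B$ choose a basic optimal solution $\bar x$ with $\bar x_i\ge1/M$. Condition (1) with $f=\bar x-x^*$ gives $\sum_B\bar x_j/x_j^*=|B|$. Therefore $x_i^*\ge1/(nM)$. The same argument applies to $z^*$, which proves (K1).

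For (K2), let $I$ and $Q\subseteq B$ be the row and column sets of a largest nonsingular submatrix $A_{IQ}$ of $A_B$. Put $W=A_{IQ}^{-1}A_{I\cdot}$. By Cramer's rule the entries of $W$ have modulus at most $M$, so $\|W\|\le nM$.

Given $h\in\ker A$, set $h'_N=h_N$, $h'_Q=-W_Nh_N$ and $h'_{B\setminus Q}=0$. The system $A_Bh'_B=-A_Nh_N$ is consistent, and its rows in $I$ imply the others. So $h'\in\ker A$, and $\|h'\|\le(1+nM)\|h_N\|$.

Given $h\in\operatorname{range}A^T$, set $h'=W^Th_Q\in\operatorname{range}A^T$. Then $h'_Q=h_Q$. A vector in the row space of $A_B$ is determined by its entries in $Q$, so $h'_B=h_B$. Finally $\|h'\|\le nM\|h_B\|$. $\square$

## 6 Conclusions

Given a strictly feasible starting point, the analytic center of the solution set can be computed in a number of Newton iterations governed by $\sqrt{\min(m,n-m)}$, up to logarithmic factors. In comparison with [7], the entire sequence converges, the centrality of the iterates is proved, and the centrality of the starting point enters only through its logarithm. In comparison with short-step and predictor-corrector methods, the factor $\sqrt n$ is replaced by $\sqrt r\ln^2(2n/r)$. The accuracy contributes only an additive term $\ln\ln(1/\epsilon)$.

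The results have limits. When $r$ is proportional to $n$, the leading term has the classical order $\sqrt n\,L$. The theorems concern Algorithm 3.2, and they make no statement about the original LSSN line search. The duality gap may rise during a detour. We count iterations in exact arithmetic and do not bound bit operations.

The constants were chosen to keep the proofs short and are far too conservative for computation. We report no numerical experiments. Whether an adaptive choice of $\delta$ makes detours competitive in practice remains to be studied.
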